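# A Short Proof of the Exact Recovery Theorem for Low-Rank Representation

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a data matrix in which every column is either a sample from a low-rank model or an outlier. Liu, Xu and Yan (2012) proved that every solution of Low-Rank Representation (LRR), with a suitable parameter, recovers the row space of the samples and the positions of the outliers. They assume that this row space is incoherent and lies in the row space of the data, that the data matrix is relatively well-defined, and that the outlier fraction is below an explicit threshold. We give a short, self-contained proof of their theorem with the same hypotheses and constants. We take an optimal dual matrix, keep its outlier columns, and replace the other columns by a closed formula. Exact recovery then follows from complementary slackness and elementary linear algebra. With a different parameter, the same proof gives a larger threshold.

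## 1 Introduction

We study the following recovery problem. An observed matrix $X\in\mathbb R^{d\times n}$ has the form

$$X=X_0+C_0, \tag{1}$$

where the nonzero columns of $C_0$ are outliers, and the low-rank matrix $X_0$ holds the authentic samples in the remaining columns. The aim is to find the row space of $X_0$ and the column support of $C_0$. The support identifies the outliers. The row space is used to segment the samples when they come from a union of independent subspaces (Costeira and Kanade, 1998).

Low-Rank Representation (Liu et al., 2010, 2013) addresses this problem through the convex program

$$\min_{Z,C}\ \|Z\|_*+\lambda\|C\|_{2,1}\quad\text{s.t.}\quad X=XZ+C, \tag{2}$$

with $\lambda>0$. Liu, Xu and Yan (2012) showed that all solutions of (2) reveal both objects exactly, under the conditions recalled in Section 3. Our purpose is to give a simpler proof of that theorem.

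Their proof, which is the only one we know, adapts the oracle method that Xu, Caramanis and Sanghavi (2010) introduced for Outlier Pursuit. It first solves an auxiliary program constrained to have the correct structure. From the singular vectors and Lagrange conditions of that solution, it builds a dual certificate by means of a Neumann series and checks five conditions on it. A separate perturbation argument extends the conclusion to all solutions of (2). Altogether this takes ten auxiliary lemmas and three auxiliary theorems. (Liu et al. (2016) is a later journal treatment; our comparisons refer to the 2012 text.) The oracle method has also been used for related models, for example by Chen et al. (2011). Lerman et al. (2015) avoid certificates through a primal analysis, but for a different convex program.

In contrast, we begin with an arbitrary solution of (2) and the multiplier that optimality supplies for it. One lemma shows that the columns of this multiplier indexed by the samples can be made strictly shorter than $\lambda$ without loss in the dual objective. Hence no sample is declared an outlier. A second lemma deduces the rest of the theorem from this fact. There is no auxiliary program, tangent space projection, operator series or perturbation argument. Beyond linear algebra, we use only the first-order optimality condition for (2).

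Several ingredients are known. The first lemma uses the classical way of extending a contraction $K$ through its defect operator $(I-KK^T)^{1/2}$ (Parrott, 1978; Davis et al., 1982). The second reproves two facts that also appear in the original argument: the columns of an optimal $Z$ lie in the row space of $X$ (Liu et al., 2013), and no nonzero vector in its row space is supported on the outliers (shown for the oracle solution in Lemmas 9 and 10 of Liu et al., 2012). Reading such information from the multiplier of an actual solution is in the spirit of the leverage bound of McCoy and Tropp (2011). Our contribution is the replacement of the multiplier, which makes the oracle problem unnecessary.

## 2 Preliminaries

### 2.1 Summary of Notations

The $i$-th column of a matrix $M$ is $[M]_i$, its column space is $\operatorname{span}(M)$, and $\langle M,N\rangle=\operatorname{tr}(M^TN)$. The spectral, Frobenius and nuclear norms are $\|M\|$, $\|M\|_F$ and $\|M\|_*$. We also use $\|M\|_{2,1}=\sum_i\|[M]_i\|_2$ and its dual norm $\|M\|_{2,\infty}=\max_i\|[M]_i\|_2$. The symbol $\preceq$ denotes the positive semidefinite order, and $\mathbf e_i$ is a standard basis vector.

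Every SVD is compact, meaning that only positive singular values are kept. We write $X=U_X\Sigma_XV_X^T$ and $X_0=U_0\Sigma_0V_0^T$, with $r_0=\operatorname{rank}(X_0)\ge1$. The column support of $C_0$ is $\mathcal I_0$, and $\gamma=|\mathcal I_0|/n$.

### 2.2 Relation Between LRR and Its Dual

Call $Q\in\mathbb R^{d\times n}$ *dual feasible* if $\|X^TQ\|\le1$ and $\|Q\|_{2,\infty}\le\lambda$. For such a $Q$ and any feasible pair $(Z,C)$,

$$\langle Q,X\rangle=\langle X^TQ,Z\rangle+\langle Q,C\rangle\le\|Z\|_*+\sum_i\|[Q]_i\|_2\,\|[C]_i\|_2. \tag{3}$$

We need two textbook facts. First, $\partial(g+h\circ A)(z)=\partial g(z)+A^T\partial h(Az)$ for finite convex functions $g,h$ on Euclidean spaces and a linear map $A$ (Rockafellar, 1970, Theorems 23.8 and 23.9). Second, a subgradient of a norm at $M$ has dual norm at most one, and its inner product with $M$ equals the norm of $M$.

If $(Z^*,C^*)$ solves (2), then $Z^*$ minimizes $\|Z\|_*+\lambda\|X-XZ\|_{2,1}$. By the first fact, there is a $Q\in\lambda\,\partial\|C^*\|_{2,1}$ with $X^TQ\in\partial\|Z^*\|_*$. By the second, this $Q$ is dual feasible and satisfies

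$$\langle X^TQ,Z^*\rangle=\|Z^*\|_*,\qquad \langle Q,X\rangle=\|Z^*\|_*+\lambda\|C^*\|_{2,1}. \tag{4}$$

## 3 Settings and Results

### 3.1 Problem Settings

The setting is that of Liu et al. (2012). In (1), each column is either a sample or an outlier, so $[X_0]_i=0$ for $i\in\mathcal I_0$. There are three conditions.

**Row space containment.** The row space of $X$ contains that of $X_0$:

$$V_XV_X^TV_0=V_0. \tag{5}$$

**Relatively well-definedness (RWD).** For a parameter $\beta>0$,

$$\|\Sigma_X^{-1}V_X^TV_0\|\le\frac1{\beta\|X\|}. \tag{6}$$

**Incoherence.** For a parameter $\mu$,

$$\max_i\|V_0^T\mathbf e_i\|_2\le\nu,\qquad\text{where }\nu\triangleq\sqrt{\frac{\mu r_0}{(1-\gamma)n}}. \tag{7}$$

We say that LRR *strictly succeeds* if every optimal solution $(Z^*,C^*)$ of (2) satisfies

$$U^*(U^*)^T=V_0V_0^T\quad\text{and}\quad\mathcal I^*=\mathcal I_0, \tag{8}$$

where $U^*$ is an orthonormal basis of $\operatorname{span}(Z^*)$ and $\mathcal I^*$ is the column support of $C^*$.

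### 3.2 The Main Result

**Theorem 1 (Liu, Xu and Yan, 2012)** *Let $X=X_0+C_0$ be as in Section 3.1, satisfying (5)–(7), and define $\gamma^*$ by*

$$\frac{\gamma^*}{1-\gamma^*}=\frac{324\beta^2}{49(11+4\beta)^2\mu r_0}. \tag{9}$$

*If $\gamma\le\gamma^*$, then LRR with $\lambda=\dfrac{3}{7\|X\|\sqrt{\gamma^*n}}$ strictly succeeds.*

The values of $\gamma^*$ and $\lambda$ enter our proof only through the following condition, so we prove the theorem in this more general form.

**Theorem 2** *Let $X=X_0+C_0$ be as in Section 3.1, satisfying (5)–(7). Let $\lambda>0$ and $t\triangleq\lambda\|X\|\sqrt{\gamma n}$. Then LRR strictly succeeds whenever*

$$t<1\qquad\text{and}\qquad\frac{\nu}{\lambda\|X\|}\cdot\frac{\beta^{-1}+t^2}{\sqrt{1-t^2}}<1. \tag{10}$$

### 3.3 Proof Outline

Appendix A gives the complete proof in three steps.

**Dual Certificates:** The outlier columns of a dual feasible $Q$ contribute a block of norm at most $t$ to $X^TQ$. We fill in the other columns by an explicit formula that respects $\|X^TQ\|\le1$ and does not decrease $\langle Q,X\rangle$. By (10), the new columns are shorter than $\lambda$.

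**Exact Recovery:** If $t<1$, any solution of (2) that declares no sample an outlier already satisfies (8).

**Completing the Proof:** By (3), (4) and the first step, every solution is of this kind. Substituting the constants gives Theorem 1.

## 4 Conclusion

Under conditions (5)–(7) and the stated bound on the outlier fraction, exact recovery by LRR follows from one modification of an optimal dual matrix. Because the argument starts from an arbitrary solution, possible non-uniqueness needs no separate treatment. The proof also allows a larger outlier threshold for another choice of $\lambda$ (Remark 1). We do not claim that this threshold is optimal.

## A Proof of Theorems 1 and 2

Assume the setting of Section 3.1. Let $P=V_0V_0^T$, and let $D$ be the $n\times n$ diagonal projector onto the coordinates in $\mathcal I_0$. Since $X_0D=0$ and $C_0D=C_0$,

$$DV_0=0,\qquad XP=X_0=X(I-D). \tag{11}$$

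In particular, $D+P$ is an orthogonal projector and $X=X(D+P)$.

Let $B=U_X\Sigma_X^{-1}V_X^TV_0$. Conditions (5) and (6) say that

$$X^TB=V_0,\qquad\|B\|\le\frac1{\beta\|X\|}. \tag{12}$$

Finally, every dual feasible $Q$ has $\|QD\|_F\le\lambda\sqrt{\gamma n}$, and hence

$$\|QD\|\le\frac t{\|X\|},\qquad\|X^TQD\|\le t. \tag{13}$$

### A.1 Dual Certificates

**Lemma 1** *Assume (10). For every dual feasible $Q$ there is a dual feasible $Q'$ such that $\langle Q',X\rangle\ge\langle Q,X\rangle$ and $\|[Q']_i\|_2<\lambda$ for all $i\notin\mathcal I_0$.*

**Proof** Put

$$Y=X^TQ,\qquad K=YD,\qquad\Omega=I-KK^T,\qquad\Gamma=V_0^T\Omega V_0.$$

By (13), all eigenvalues of $\Omega$, and hence of $\Gamma$, are at least $1-t^2>0$. Define

$$Q'\triangleq QD+(B-QDK^TV_0)\,\Gamma^{-1/2}V_0^T.$$

Since $X^TB=V_0$, we have

$$Y'\triangleq X^TQ'=K+\Omega V_0\Gamma^{-1/2}V_0^T.$$

*Column norms.* If $i\in\mathcal I_0$, then $V_0^T\mathbf e_i=0$, so $[Q']_i=[Q]_i$ has norm at most $\lambda$. If $i\notin\mathcal I_0$, then $D\mathbf e_i=0$, so (7), (12), (13) and (10) give

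$$\|[Q']_i\|_2\le\frac{\beta^{-1}+t^2}{\|X\|}\cdot\frac{\nu}{\sqrt{1-t^2}}<\lambda.$$

*Spectral norm.* The matrix $W=\Omega^{1/2}V_0\Gamma^{-1/2}$ satisfies $W^TW=I$, so $WW^T\preceq I$. Since $KV_0=0$, the cross terms in $Y'Y'^T$ vanish, and

$$Y'Y'^T=KK^T+\Omega^{1/2}WW^T\Omega^{1/2}\preceq KK^T+\Omega=I.$$

Thus $Q'$ is dual feasible.

*Objective.* Let $M=V_0^TYV_0$. From $Y(D+P)Y^T\preceq YY^T\preceq I$ we get $YPY^T\preceq\Omega$, and so $MM^T\preceq\Gamma$. Every unit vector $w$ therefore satisfies $w^TMw\le\|M^Tw\|_2\le(w^T\Gamma w)^{1/2}$. Summing over an orthonormal eigenbasis of $\Gamma$ gives $\operatorname{tr}M\le\operatorname{tr}\Gamma^{1/2}$. Using $X=X(D+P)$, we conclude that

$$\langle Q,X\rangle=\langle Y,D+P\rangle=\operatorname{tr}K+\operatorname{tr}M\le\operatorname{tr}K+\operatorname{tr}\Gamma^{1/2}=\operatorname{tr}Y'=\langle Q',X\rangle.\qquad\blacksquare$$

### A.2 Exact Recovery

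**Lemma 2** *Assume $t<1$. If $(Z,C)$ solves (2) and $[C]_i=0$ for all $i\notin\mathcal I_0$, then $(Z,C)$ satisfies (8).*

**Proof** Take a dual feasible $Q$ satisfying (4) for this solution, and put $Y=X^TQ$. Let $Z=\sum_j\sigma_ju_jv_j^T$ be an SVD. Then $\sum_j\sigma_ju_j^TYv_j=\sum_j\sigma_j$ and $\|Y\|\le1$, which forces $Yv_j=u_j$ for every $j$. Consequently,

$$\operatorname{span}(Z)\subseteq\operatorname{span}(X^T),\qquad\|Yv\|_2=\|v\|_2\ \text{ for all }v\in\operatorname{span}(Z^T). \tag{14}$$

*Row space.* Since $C(I-D)=0$, feasibility and (11) give $XZ(I-D)=X(I-D)=XP$. By (14) and (5), the columns of $Z$ and of $P$ lie in $\operatorname{span}(X^T)$, on which $X$ is injective. Therefore

$$Z(I-D)=P,$$

and so $\operatorname{span}(V_0)\subseteq\operatorname{span}(Z)$.

For the reverse inclusion, let $u$ be orthogonal to $\operatorname{span}(V_0)$ and put $v=Z^Tu$. Then $(I-D)v=Pu=0$. By (14) and (13),

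$$\|v\|_2=\|Yv\|_2=\|YDv\|_2\le t\|v\|_2.$$

Thus $v=0$, that is, $u$ is orthogonal to $\operatorname{span}(Z)$. This proves $\operatorname{span}(Z)=\operatorname{span}(V_0)$.

*Column support.* Suppose that $[C]_i=0$ for some $i\in\mathcal I_0$, so that $X[Z]_i=X\mathbf e_i$. Multiplying by $B^T$ and using (12) and (11) gives $V_0^T[Z]_i=V_0^T\mathbf e_i=0$. As $[Z]_i\in\operatorname{span}(V_0)$, we get $[Z]_i=0$. Then $[C_0]_i=X\mathbf e_i=0$, contradicting $i\in\mathcal I_0$. $\blacksquare$

### A.3 Completing the Proof

**Proof of Theorem 2** Let $(Z^*,C^*)$ be any solution of (2). Take $Q$ as in (4), and let $Q'$ be given by Lemma 1. Applying (3) to $Q'$ yields

$$\|Z^*\|_*+\lambda\sum_i\|[C^*]_i\|_2=\langle Q,X\rangle\le\langle Q',X\rangle\le\|Z^*\|_*+\sum_i\|[Q']_i\|_2\,\|[C^*]_i\|_2.$$

Here $\|[Q']_i\|_2\le\lambda$ for all $i$, with strict inequality for $i\notin\mathcal I_0$. Hence $[C^*]_i=0$ for all $i\notin\mathcal I_0$, and Lemma 2 gives (8). $\blacksquare$

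**Proof of Theorem 1** We check (10). Since $\gamma\le\gamma^*$, we have $t\le3/7$, and so $\sqrt{1-t^2}\ge\sqrt{40}/7>6/7$. By (9),

$$\frac{\nu}{\lambda\|X\|}=\frac73\sqrt{\frac{\mu r_0\gamma^*}{1-\gamma}}\le\frac73\sqrt{\frac{\mu r_0\gamma^*}{1-\gamma^*}}=\frac{6\beta}{11+4\beta}.$$

The product in (10) is therefore at most

$$\frac{6\beta}{11+4\beta}\cdot\frac76\left(\frac1\beta+\frac9{49}\right)=\frac{7+\frac97\beta}{11+4\beta}<1.\qquad\blacksquare$$

**Remark 1** In the setting of Section 3.1, suppose that $\gamma\le\bar\gamma$ for some $\bar\gamma\in(0,1)$ with

$$\frac{\bar\gamma}{1-\bar\gamma}<\frac{\beta^2}{(2+\beta)^2\mu r_0}. \tag{15}$$

Then LRR with $\lambda=1/(\|X\|\sqrt{2\bar\gamma n})$ strictly succeeds. Indeed, $t^2\le1/2$, the first factor in (10) is less than $\sqrt2\,\beta/(2+\beta)$, and the second is at most $(2+\beta)/(\sqrt2\,\beta)$. Since (12) implies $\beta\le1$, the right side of (15) exceeds that of (9) by the factor

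$$\left(\frac{7(11+4\beta)}{18(2+\beta)}\right)^2\ge\left(\frac{35}{18}\right)^2>3.7.$$

## B List of Notations

| Symbol | Meaning |
|---|---|
| $X,\ X_0,\ C_0$ | Data, samples and outliers |
| $V_0,\ r_0$ | Right singular vectors and rank of $X_0$ |
| $\mathcal I_0,\ \gamma$ | Outlier indices and outlier fraction |
| $\beta,\ \mu,\ \nu$ | Parameters in (6) and (7) |
| $t$ | $\lambda\Vert X\Vert\sqrt{\gamma n}$ |
| $P,\ D$ | Projectors onto $\operatorname{span}(V_0)$ and onto the outlier coordinates |
| $B$ | The minimum-norm solution of $X^TB=V_0$ |
| $Q,\ Q'$ | A dual feasible matrix and its replacement from Lemma 1 |
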